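\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\KL}{\operatorname{KL}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Policy classes for which WPO converges]{A note on the policy classes for which Wasserstein policy optimization converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wasserstein policy optimization (WPO) projects a Wasserstein gradient flow onto a parametric class of policies, and much of its appeal is that the class may be arbitrary. Before projection, the flow is known to converge linearly for entropy-regularised Markov decision processes (MDPs). We determine when convergence survives the projection. For a regular finite-dimensional class with a location parameter, the value function converges along WPO on every finite MDP if and only if the policies are Gaussian and their precision matrices satisfy an explicit algebraic condition. For every other such class, including Gaussian mixtures, WPO with an exact critic has a stable periodic orbit in an MDP whose optimal policy lies in the class. For logistic policies every hyperbolic attractor occurs, in MDPs where the ordinary policy gradient flow converges to the optimum from every starting point.
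\end{abstract}

\maketitle

\section{Introduction}

Policy optimization methods that use the action gradient of a critic are usually restricted to deterministic or reparametrisable policies. Wasserstein policy optimization (WPO), proposed by Pfau et al.~\cite{pfau}, was designed to remove this restriction. It is derived in two steps. First, the action distribution at each state is moved along a Wasserstein gradient flow. Second, this motion is projected, in the Fisher metric, onto a parametric class of policies. The resulting update can be written down for any class with a smooth density.

The convergence theory so far concerns the first step. \v{S}i\v{s}ka and Zhang~\cite{sz} proved that sufficiently regular solutions of the unprojected flow converge linearly for entropy-regularised Markov decision processes (MDPs) with finitely many states. Zhu, Gao and Li~\cite{zgl} proved well-posedness and linear convergence on general state spaces, and analysed a time discretisation. In~\cite{zgl-lq} they treat linear-quadratic control, where the flow is tangent to the linear-Gaussian policies and no projection is needed. These results leave the following question open.

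\vspace{1ex}
\begin{center}
{\em For which policy classes does WPO itself converge?}
\end{center}
\vspace{1ex}

We answer it for all regular finite-dimensional classes on $\R^d$ that have a location parameter. The setting favours the algorithm: the state space is finite, each state has its own parameters, time is continuous, and the critic and the Fisher matrix are exact. Theorem~\ref{thm:main} shows that the value function converges along WPO on every entropy-regularised MDP if and only if the class is Gaussian and satisfies an algebraic condition. The condition holds for fixed, isotropic, diagonal and full covariances. Every other class has a stable periodic orbit in some MDP whose optimal policy belongs to the class. This applies to the Gaussian mixtures used in~\cite{pfau} to illustrate the generality of the method.

Theorem~\ref{thm:logistic} shows that the failure can be due to the update alone. For logistic policies and any positive discount factor, WPO can have any prescribed hyperbolic attractor, including chaotic ones, while the optimal policy is the only critical point of the objective. Three states suffice for a limit cycle.

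The core of the argument is a characterisation of Gaussian families. Energy dissipation forces the span of the scores to be invariant under the Langevin generator of the current policy. Differentiating this condition in the parameter shows that the span, with the constants added, is closed under differentiation in the action. Finite dimensionality then forces the log-density to be quadratic.

The good behaviour of the usual Gaussian classes is known. It is shown in~\cite{pfau} that Gaussian WPO reduces to familiar policy gradient updates. In sampling, Lambert et al.~\cite{lambert} and Chen et al.~\cite{chen} identify Gaussian moment closures with gradient flows on the Gaussian manifold, the latter through an invariance condition like ours. Our contribution is the converse. The Fisher projection of the Fokker--Planck equation is studied by Brigo and Pistone~\cite{brigo}, who use eigenfunctions of a fixed generator, and the WPO update also appears in quantum Monte Carlo~\cite{neklyudov}. Our use of commutators is in the spirit of Ocone's theorem on estimation algebras~\cite{ocone}. The periodic orbit is a phase-shift oscillator built from Bellman equations and analysed by harmonic balance, as in~\cite{mees}. Theorem~\ref{thm:logistic} uses an embedding of Funahashi and Nakamura~\cite{funahashi}. Oscillation and non-gradient dynamics are known to arise in reinforcement learning from approximate critics~\cite{bertsekas} and from incorrect state weights~\cite{nota}. Neither is present here.

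Section~\ref{sec:setup} describes the MDPs and the policy classes. Section~\ref{sec:flow} introduces the projected flow and proves the two theorems. Appendix~\ref{app} collects the classical results that we use.

\section{Problem formulation and key tools}\label{sec:setup}

\subsection{Entropy-regularised MDPs}

An MDP is a tuple $(S,A,P,c,\gamma)$ with $S$ finite, $A=\R^d$ and $\gamma\in[0,1)$. The costs $c(s,\cdot)$ and the transition probabilities $P(s'|s,\cdot)$ belong to $C_b^\infty$, the space of smooth functions that are bounded together with all their derivatives. Fix $\tau\ge0$ and a reference density $\mu$. The value function and the $Q$-function of a stationary policy $\pi$ are determined by
\begin{equation}\label{eq:bellman}
\begin{split}
V^\pi(s)&=\int_A Q^\pi(s,a)\,\pi(da|s)+\tau\KL(\pi(\cdot|s)|\mu),\\
Q^\pi(s,a)&=c(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').
\end{split}
\end{equation}
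The aim is to minimise $V^\pi$. For a distribution $\rho$ on $S$ let $V^\pi(\rho)=\sum_s\rho(s)V^\pi(s)$. The occupancy measure is $d^\pi_\rho=(1-\gamma)\sum_{n\ge0}\gamma^n\rho P_\pi^n$, where $P_\pi$ is the transition matrix under $\pi$.

If $c=0$ and $\tau>0$, then $V^\pi(s)\ge\tau\KL(\pi(\cdot|s)|\mu)$. In this case the optimal value is zero, and the unique optimal policy equals $\mu$ at every state.

\subsection{Policy classes}

Let $\Theta\subset\R^k$ be open and let $p_\theta=e^{-W_\theta}$, $\theta\in\Theta$, be probability densities on $A$. Write $\psi_\theta=\nabla_\theta\ln p_\theta$ for the score and set
\[
F_{ij}(\theta)=\int\psi_{\theta,i}\psi_{\theta,j}\,p_\theta\,da,\qquad
G_{ij}(\theta)=\int\nabla_a\psi_{\theta,i}\cdot\nabla_a\psi_{\theta,j}\,p_\theta\,da .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[(i)]
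\item $W$ is smooth in $(\theta,a)$. For each compact $\mathcal K\subset\Theta$ and each $r$, the derivatives of $W$ of orders $0,\dots,r$ are bounded in absolute value, for $\theta\in\mathcal K$, by a function $\overline W(a)\ge1$ such that $\int\overline W^q\sup_{\theta\in\mathcal K}p_\theta\,da<\infty$ for all $q$.
\item The Fisher matrix $F(\theta)$ is invertible for all $\theta$.
\item There is a location parameter: $\Theta=\R^d\times\Theta'$ and $p_{(m,\beta)}(a)=p_{(0,\beta)}(a-m)$. The factor $\Theta'$ may be absent.
\item $\mu=p_{\theta^*}$ for some $\theta^*\in\Theta$.
\end{enumerate}
\end{assumption}

Examples are the Gaussian, logistic and Student families, with or without scale parameters, and Gaussian mixtures with distinct components and positive weights. Part (i) justifies all differentiations under the integral below and, by a cut-off argument, all integrations by parts. By (ii), no nontrivial combination of the scores is constant, so $G$ is positive definite.

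Let $T_\theta$ be the span of $\psi_{\theta,1},\dots,\psi_{\theta,k}$, and let
\[
L_\theta u=-\Delta u+\nabla W_\theta\cdot\nabla u ,
\]
with derivatives taken in $a$. For a function $f$ of the action define
\begin{equation}\label{eq:JX}
J_f(\theta)=\int f\,p_\theta\,da,\qquad
X_f(\theta)=F^{-1}\!\int(\nabla_a\psi_\theta)\nabla f\;p_\theta\,da=F^{-1}\!\int f\,L_\theta\psi_\theta\;p_\theta\,da .
\end{equation}
Note that $X_f=0$ for constant $f$. With $g_\theta=\ln(p_\theta/\mu)$, put $K(\theta)=J_{g_\theta}(\theta)=\KL(p_\theta|\mu)$ and $Y(\theta)=X_{g_\theta}(\theta)$. The condition that governs convergence is
\begin{equation}\label{eq:inv}
L_\theta T_\theta\subset T_\theta .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\theta\in\Theta$.
\begin{enumerate}[(a)]
\item If $w$ is smooth, $\nabla w\in L^2(p_\theta)$ and $L_\theta w=0$, then $w$ is constant. In particular $L_\theta$ is injective on $T_\theta$.
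\item The map $f\mapsto X_f(\theta)$ sends $C_c^\infty$ onto $\R^k$.
\item If \eqref{eq:inv} fails at $\theta$, then there is $f\in C_c^\infty$ with $X_f(\theta)=0$ and $\nabla J_f(\theta)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi_R=\chi(\cdot/R)$ for a standard cut-off $\chi$. Testing $L_\theta w=0$ against $\chi_R\arctan w$ gives
\[
\int\chi_R\frac{|\nabla w|^2}{1+w^2}\,p_\theta\,da=-\int\arctan(w)\,\nabla\chi_R\cdot\nabla w\;p_\theta\,da\longrightarrow0
\]
as $R\to\infty$. Since the elements of $T_\theta$ have mean zero, (a) follows. Thus the functions $L_\theta\psi_{\theta,j}$ are linearly independent, which gives (b).

If no $f$ as in (c) exists, then each functional $f\mapsto\partial_iJ_f(\theta)=\int f\psi_{\theta,i}\,p_\theta\,da$ is a linear combination of the components of $f\mapsto X_f(\theta)$. Hence $T_\theta\subset L_\theta T_\theta$, and equality holds by dimension.
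\end{proof}

For $\vartheta\in\Theta$ let $j_\vartheta(f)=(J_f,\nabla J_f,X_f,DX_f)(\vartheta)$. The next lemma lets us replace the possibly unbounded function $g_\vartheta$ by a bounded one.

\begin{lemma}\label{lem:jet}
The map $j_\vartheta$ extends continuously to $L^2(p_\vartheta)$, and $j_\vartheta(C_c^\infty)=j_\vartheta(L^2(p_\vartheta))$. If $g\in C_b^\infty$ and $j_\vartheta(g)=j_\vartheta(g_\vartheta)$, then
\[
(K-J_g)(\theta)=O(|\theta-\vartheta|^2),\qquad
(Y-X_g)(\theta)=(F^{-1}G)(\vartheta)\,(\theta-\vartheta)+O(|\theta-\vartheta|^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:JX}, each entry of $j_\vartheta(f)$ is the inner product of $f$ with an element of $L^2(p_\vartheta)$. The image of the dense subspace $C_c^\infty$ is finite-dimensional, hence closed, so it is the whole range. It suffices to check the expansions for $g=g_\vartheta$. Then $K-J_g=\KL(p_\theta|p_\vartheta)$ and $Y-X_g=F^{-1}\int\ln(p_\theta/p_\vartheta)L_\theta\psi_\theta\,p_\theta\,da$, and we differentiate at $\theta=\vartheta$.
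\end{proof}

\section{Projected Wasserstein Gradient Flow}\label{sec:flow}

The flow studied in~\cite{sz,zgl} is $\partial_t\pi_t=\nabla_a\cdot\big(\pi_t\nabla_a(Q^{\pi_t}+\tau\ln\frac{\pi_t}{\mu})\big)$. For $\boldsymbol\theta=(\theta_s)_{s\in S}\in\Theta^S$ consider the policy $\pi(\cdot|s)=p_{\theta_s}$, and write $V^{\boldsymbol\theta}$, $Q^{\boldsymbol\theta}$ and $d^{\boldsymbol\theta}_\rho$ for the associated objects. At this policy the flow reads
\[
\partial_t\ln\pi(\cdot|s)=-L_{\theta_s}\big(Q^{\boldsymbol\theta}(s,\cdot)+\tau g_{\theta_s}\big).
\]
Projecting the right-hand side orthogonally onto $T_{\theta_s}$ in $L^2(p_{\theta_s})$ gives
\begin{equation}\label{eq:wpo}
\dot\theta_s=-X_{Q^{\boldsymbol\theta}(s,\cdot)}(\theta_s)-\tau Y(\theta_s),\qquad s\in S .
\end{equation}
For $\tau=0$ this is the update of~\cite[Section 2.3]{pfau}, written for costs and in continuous time. We call \eqref{eq:wpo} WPO. It is a smooth ordinary differential equation on $\Theta^S$.

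For comparison, the policy gradient theorem (Lemma~\ref{lem:pg}) gives
\begin{equation}\label{eq:pg}
\nabla_{\theta_s}V^{\boldsymbol\theta}(\rho)=\frac{d^{\boldsymbol\theta}_\rho(s)}{1-\gamma}\,\eta_s,\qquad
\eta_s:=\int\big(Q^{\boldsymbol\theta}(s,\cdot)+\tau g_{\theta_s}\big)\psi_{\theta_s}\,p_{\theta_s}\,da .
\end{equation}

A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. A \emph{stable cycle} is a nonconstant periodic orbit at which the linearised return map has spectral radius less than one. It attracts an open set of initial conditions at an exponential rate.

\subsection{Convergence analysis}

\begin{proposition}[Energy dissipation]\label{prop:diss}
Let $\tau\ge0$. If \eqref{eq:inv} holds for all $\theta$, then along WPO on any MDP
\begin{equation}\label{eq:diss}
\partial_tV^{\boldsymbol\theta}(\rho)=-\frac1{1-\gamma}\sum_sd^{\boldsymbol\theta}_\rho(s)\;\eta_s^\top(F^{-1}GF^{-1})(\theta_s)\,\eta_s\le0 .
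\end{equation}
If \eqref{eq:inv} fails at $\theta_0$, then there is an MDP with one state in which $\partial_tV>0$ at $\theta_0$. The latter remains true if $F^{-1}$ in the update is replaced by any invertible matrix depending only on $\theta$.
\end{proposition}

\begin{proof}
Under \eqref{eq:inv}, taking inner products with $\psi_\theta$ shows that
\begin{equation}\label{eq:Lpsi}
L_\theta\psi_\theta=GF^{-1}\psi_\theta .
\end{equation}
Hence $\dot\theta_s=-F^{-1}GF^{-1}\eta_s$, and \eqref{eq:diss} follows from \eqref{eq:pg}.

If \eqref{eq:inv} fails at $\theta_0$, take $f$ from Lemma~\ref{lem:basic}(c) and the cost $c=c_1+Mf$. The velocity $v$ at $\theta_0$ does not depend on $M$. By Lemma~\ref{lem:basic}(b) we can choose $c_1$ so that $\nabla J_f(\theta_0)\cdot v>0$. Then $(1-\gamma)\partial_tV=(\nabla J_{c_1}+\tau\nabla K+M\nabla J_f)\cdot v$ is positive for large $M$. Only the invertibility of the preconditioner was used.
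\end{proof}

\begin{definition}\label{def:jordan}
The class is \emph{Gaussian of Jordan type} if each $p_\theta$ is Gaussian, with precision matrix $\Omega_\theta$, and the spaces $\mathcal H_\theta=\operatorname{span}\{\partial_{\theta_j}\Omega_\theta:1\le j\le k\}$ satisfy
\[
\Omega_\theta H+H\Omega_\theta\in\mathcal H_\theta\qquad\text{for all }H\in\mathcal H_\theta,\ \theta\in\Theta .
\]
\end{definition}

This holds for a fixed covariance, and for the classes of all isotropic, all diagonal or all covariances. It fails for the covariances $\sigma^2\Sigma_0$, $\sigma>0$, unless $\Sigma_0$ is a multiple of the identity.

\begin{proposition}[Gaussian rigidity]\label{prop:rigid}
Condition \eqref{eq:inv} holds for all $\theta$ if and only if the class is Gaussian of Jordan type.
\end{proposition}

\begin{proof}
Let $E_\theta=T_\theta+\R$. Since $L_\theta u$ has mean zero, \eqref{eq:inv} is equivalent to $L_\theta E_\theta\subset E_\theta$. In Steps 1--4 we assume this for all $\theta$ and show that each $p_\theta$ is Gaussian.

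\emph{Step 1: $E_\theta$ contains the coordinate functions.} Fix $i\le d$. The function $L_\theta a_i=\partial_{a_i}W_\theta$ is the score of the location parameter $m_i$, so it lies in $T_\theta$. By Lemma~\ref{lem:basic}(a), $L_\theta$ is a bijection of $T_\theta$. Thus $L_\theta u=L_\theta a_i$ for some $u\in T_\theta$, and $u-a_i$ is constant by the same lemma. Therefore
\begin{equation}\label{eq:tilt}
\xi(\theta)\cdot\psi_\theta(a)=a_i+b(\theta)
\end{equation}
for some $\xi(\theta)\in\R^k$ and $b(\theta)\in\R$. Both are smooth in $\theta$, because $G\xi=\int\partial_{a_i}\psi_\theta\,p_\theta\,da$.

\emph{Step 2: $E_\theta$ is closed under differentiation in $a$.} Let $\mathcal D=-\xi\cdot\nabla_\theta$. By \eqref{eq:tilt} we have $\mathcal DW_\theta=a_i+b$, so $\mathcal DL_\theta-L_\theta\mathcal D=\partial_{a_i}$. Differentiating \eqref{eq:tilt} in $\theta_j$ and using $\partial_{\theta_j}\psi_{\theta,l}=\partial_{\theta_l}\psi_{\theta,j}$, we get
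\[
\mathcal D\psi_{\theta,j}=\partial_{\theta_j}\xi\cdot\psi_\theta-\partial_{\theta_j}b\in E_\theta .
\]
Applying $\mathcal D$ to \eqref{eq:Lpsi} gives
\[
\partial_{a_i}\psi_\theta=\mathcal D(GF^{-1})\,\psi_\theta+GF^{-1}\mathcal D\psi_\theta-L_\theta\mathcal D\psi_\theta .
\]
Every component of the right-hand side lies in $E_\theta$.

\emph{Step 3: $W_\theta$ is a polynomial.} Fix $\theta$, drop it from the notation, and let $E$ now denote the complexification. Write $D_u=\nabla u\cdot\nabla$, where the dot product is bilinear. By Step 2, $E$ is invariant under each $\partial_{a_i}$, and hence under $D_W=L+\Delta$. Let
\[
E'=\{u\in E: D_uE\subset E\}.
\]
The identity $\partial_{a_i}D_u-D_u\partial_{a_i}=D_{\partial_{a_i}u}$ shows that $E'$ contains each $\partial_{a_i}W$ and is invariant under each $\partial_{a_i}$.

Suppose that one of the commuting operators $\partial_{a_i}$ is not nilpotent on $E'$. Then $E'$ contains a joint eigenfunction $e_\zeta(a)=e^{\zeta\cdot a}$ with $\zeta\in\C^d\setminus\{0\}$, and $E$ also contains $e_{\bar\zeta}$. For $\nu\in\C^d$,
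\[
D_{e_\zeta}^{\,n}e_\nu=\prod_{l=0}^{n-1}\big(\zeta\cdot(\nu+l\zeta)\big)\;e_{\nu+n\zeta}.
\]
Take $\nu=\zeta$ if $\zeta\cdot\zeta\ne0$, and $\nu=\bar\zeta$ otherwise. In both cases no factor vanishes, so $E$ contains infinitely many distinct exponentials. This contradicts $\dim E<\infty$. Hence $E'$ consists of polynomials, and $W$ is a polynomial.

\emph{Step 4: $W$ is quadratic.} Suppose that $W$ has degree $n\ge3$, with leading homogeneous part $W_n$. Let $e$ maximise $|W_n|$ on the unit sphere. Then $\nabla W_n(te)=\lambda t^{n-1}e$ with $\lambda=nW_n(e)\ne0$. The polynomial $D_W^{\,l}(e\cdot a)$ belongs to $E$, and its homogeneous part of degree $1+l(n-2)$ is $D_{W_n}^{\,l}(e\cdot a)$. On the line $a=te$ this part equals $(\lambda t^{n-1}\partial_t)^lt$, which is not zero. So $E$ contains polynomials of arbitrarily large degree, again a contradiction. Thus $W$ has degree at most two, and $p_\theta$ is Gaussian since it is integrable.

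\emph{Step 5: Gaussian classes.} For a Gaussian class with a location parameter, $E_\theta$ is spanned by the affine functions and the forms $a^\top Ha$ with $H\in\mathcal H_\theta$. The operator $L_\theta$ preserves affine functions, and $L_\theta(a^\top Ha)$ differs from $a^\top(\Omega_\theta H+H\Omega_\theta)a$ by an affine function. So for such a class \eqref{eq:inv} is equivalent to the condition in Definition~\ref{def:jordan}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\tau>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item The class is Gaussian of Jordan type.
\item On every MDP, the value of every state is nonincreasing along every solution of WPO.
\item On every MDP, the value function converges along every solution of WPO defined on $[0,\infty)$.
\end{enumerate}
If these hold, then every accumulation point in $\Theta^S$ of a solution, as $t\to\infty$, is a critical point of $V^{\boldsymbol\theta}(\rho)$.

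If they fail, then for every $\gamma<1$ close enough to one there is an MDP with $c=0$ in which WPO has a stable cycle with nonconstant value. The optimal policy of this MDP belongs to the class.

The equivalence of (a) and (b) also holds for $\tau=0$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:diss} and~\ref{prop:rigid} give the equivalence of (a) and (b) for $\tau\ge0$. Values are bounded below, so (b) implies (c). For $\rho$ of full support, \eqref{eq:diss} shows that $V^{\boldsymbol\theta}(\rho)$ decreases strictly unless all $\eta_s$ vanish. By LaSalle's principle they vanish at every accumulation point.

If (a) fails, then \eqref{eq:inv} fails at some $\theta_0$ by Proposition~\ref{prop:rigid}. Propositions~\ref{prop:cycle} and~\ref{prop:zero} below then provide the stable cycle, so (c) fails.
\end{proof}

Convergence to a critical point cannot be improved to global optimality. The proof of Proposition~\ref{prop:zero} gives, for every class, an MDP with two states and $c=0$ in which WPO has a stable suboptimal equilibrium.

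\subsection{Construction of a stable cycle}

Let $\tau>0$ and suppose that \eqref{eq:inv} fails at $\theta_0$. The failure may be very slight. We will use it to produce a small phase lag at one state, accumulate the lag along a chain of states, and close the chain into a feedback loop. We first compute with $\gamma=1$, and restore the discount at the end.

The matrix $B=\tau(F^{-1}G)(\theta_0)$ is diagonalisable with positive eigenvalues. By Lemma~\ref{lem:jet} there is $c_0\in C_c^\infty$ with
\begin{equation}\label{eq:c0}
J_{c_0}+\tau K=O(|\theta-\theta_0|^2),\qquad X_{c_0}+\tau Y=B(\theta-\theta_0)+O(|\theta-\theta_0|^2).
\end{equation}
Take $f$ from Lemma~\ref{lem:basic}(c) and let $\ell=\nabla J_f(\theta_0)\neq0$. Choose an eigenvector $b$ with $Bb=\lambda b$ and $\ell\cdot b=1$. By Lemma~\ref{lem:basic}(b) there is $f_1$ with $X_{f_1}(\theta_0)=-b$. Subtracting constants, we may assume that $J_f(\theta_0)=J_{f_1}(\theta_0)=0$.

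Consider a state $s$ with cost $c$ which moves to $s_+$ with probability $h(a)$ and to $s_-$ otherwise. Put $\bar c=J_c+\tau K$ and $Z=X_c+\tau Y$. We call $s$ a \emph{cell} if $\bar c(\theta_0)=0$, $Z(\theta_0)=0$ and $-DZ(\theta_0)$ is Hurwitz. Its \emph{input} is $u=V(s_+)-V(s_-)$ and its \emph{output} is $y=V(s)-V(s_-)$. Equations \eqref{eq:wpo} and \eqref{eq:bellman} at $s$ become
\begin{equation}\label{eq:cell}
\dot\theta=-Z(\theta)-uX_h(\theta),\qquad y=\bar c(\theta)+uJ_h(\theta).
\end{equation}
The linearisation at $(\theta,u)=(\theta_0,0)$ has transfer function
\[
\Gamma(z)=J_h(\theta_0)-\nabla\bar c(\theta_0)^\top\big(z+DZ(\theta_0)\big)^{-1}X_h(\theta_0).
\]
Cells are \emph{in series} if they share $s_-$ and each is the state $s_+$ of the next. The output of each is then the input of the next.

\begin{lemma}[Phase lag]\label{lem:lag}
There is a cell such that, for all large $n$, there are $\Lambda_n,\omega_n>0$ with the following properties.
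\begin{enumerate}[(a)]
\item For $0\le\Lambda<\Lambda_n$ the function $1+\Lambda\Gamma^n$ has no zeros on the imaginary axis. For $\Lambda=\Lambda_n$ its only zeros there are $\pm i\omega_n$, and they are simple.
\item Let $\varrho_n$ be the residue of $(1+\Lambda_n\Gamma^n)^{-1}$ at $i\omega_n$. Then $\omega_n\to0$ and $\arg\varrho_n\to0$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $c=c_0+\varepsilon f$ and $h=\frac12(1+\varepsilon f_1)$. For small $\varepsilon>0$ this is a cell, and
\[
2\Gamma(z)=1+\varepsilon^2\ell^\top\big(z+B+\varepsilon DX_f(\theta_0)\big)^{-1}b .
\]
Let $H=\ln(2\Gamma)$. As $\varepsilon\to0$ we have $\varepsilon^{-2}H(z)\to(z+\lambda)^{-1}$ uniformly on a half-plane $\Re z\ge-\lambda_0$ with $\lambda_0>0$. The derivatives therefore converge uniformly on the imaginary axis.

The real part of $(i\omega+\lambda)^{-1}$ has negative second derivative on $[0,\lambda/2]$, and its imaginary part has negative first derivative there. Also $\Re H(i\omega)$ is even in $\omega$. So we can fix $\varepsilon$ such that $H'(0)<0$, both $\Re H(i\omega)$ and $\Im H(i\omega)$ decrease strictly on $[0,\lambda/2]$, and $\sup_{\omega\ge\lambda/2}\Re H(i\omega)<H(0)$.

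For large $n$ define $\omega_n\in(0,\lambda/2)$ by $n\Im H(i\omega_n)=-\pi$, and let $\Lambda_n=|\Gamma(i\omega_n)|^{-n}$. Then $\omega_n\to0$. If $|\omega|<\omega_n$, then $\Gamma(i\omega)^n$ is not a negative real number. If $|\omega|>\omega_n$ and $n$ is large, then $\Lambda_n|\Gamma(i\omega)|^n<1$. At $i\omega_n$ the function $1+\Lambda_n\Gamma^n$ vanishes and has derivative $-nH'(i\omega_n)$. Since $H'(i\omega_n)\to H'(0)<0$, both claims follow.
\end{proof}

A \emph{block} is a set of cells with an entry state and two exits $s_+$ and $s_-$. Its input and output are defined as for a cell. We only use cells in series, possibly with the two exits exchanged. Let $\xi$ collect the differences between their parameters and $\theta_0$. By \eqref{eq:cell},
\begin{equation}\label{eq:block}
\dot\xi=\mathcal F(\xi,u),\qquad y=\mathcal G(\xi,u).
\end{equation}
Here $\mathcal F$ and $\mathcal G$ vanish at $(0,0)$, the matrix $D_\xi\mathcal F(0,0)$ is block triangular and Hurwitz, and $\mathcal G$ is affine in $u$ with slope in $[0,1]$.

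For the input $u=r\cos\omega t$ with $r$ small, the implicit function theorem gives a unique small $2\pi/\omega$-periodic solution $\xi_r$. It is smooth in $r$ and exponentially stable. The first harmonic of its output is
\[
\hat y(r)=\frac\omega\pi\int_0^{2\pi/\omega}\mathcal G(\xi_r(t),r\cos\omega t)\,e^{-i\omega t}\,dt .
\]

\begin{lemma}[Saturation]\label{lem:sat}
There is a block for which $\hat y(r)=N_1(\omega)r+N_3(\omega)r^3+O(r^4)$, where $N_3(\omega)$ converges to a negative real number as $\omega\to0$.
\end{lemma}

\begin{proof}
For a small constant input $u$, a block has an equilibrium $\xi(u)$, with output $\phi(u)=\phi_1u+\phi_2u^2+\phi_3u^3+O(u^4)$. We first arrange that $\phi_3<0$.

Take the cell with $c=c_0$ and $h=\frac12+\varepsilon f_1+\varepsilon'f$, for small $\varepsilon>0$ and $\varepsilon'$. Then $\phi_1=\frac12$ and $\xi'(0)=\varepsilon b/\lambda$. By \eqref{eq:c0},
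\[
\phi_2=\tfrac12\xi'(0)^\top\nabla^2\bar c(\theta_0)\,\xi'(0)+\nabla J_h(\theta_0)\cdot\xi'(0).
\]
This is affine in $\varepsilon'$ with slope $\varepsilon/\lambda$, so we can make $\phi_2\ne0$. Two copies in series have response $\phi\circ\phi$, whose cubic coefficient is $\phi_2^2+\frac58\phi_3$. Hence either one cell or two cells give a nonzero cubic coefficient. Exchanging the exits replaces $\phi(u)$ by $u+\phi(-u)$, which reverses the sign of this coefficient. So some block has $\phi_3<0$.

For this block write $\xi_r(t)=\sum_{j=1}^3r^j\xi^{(j)}(\varphi)+O(r^4)$, where $\varphi=\omega t$. By \eqref{eq:block}, $(\omega\partial_\varphi-D_\xi\mathcal F(0,0))\xi^{(j)}$ is a fixed polynomial in $\cos\varphi$ and the lower-order terms. Inductively, $\xi^{(j)}$ is a trigonometric polynomial of degree at most $j$, whose frequencies have the parity of $j$. In particular $\hat y$ has no $r^2$ term.

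The coefficients of $\xi^{(j)}$ are continuous in $\omega\in[0,\infty)$, because $D_\xi\mathcal F(0,0)$ is Hurwitz. At $\omega=0$ the recursion is the one satisfied by the expansion of $\xi(r\cos\varphi)$. The first harmonic of $\cos^3\varphi$ is $\frac34$, so $N_3(\omega)\to\frac34\phi_3$.
\end{proof}

\begin{proposition}[Stable cycle]\label{prop:cycle}
Let $\tau>0$ and let \eqref{eq:inv} fail at $\theta_0$. Then there is an MDP, with some discount factor $\gamma_0<1$, in which WPO has a stable cycle with nonconstant value.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:lag} and~\ref{lem:sat} we can fix $n$ so that $\omega=\omega_n$ and $\varrho=\varrho_n$ satisfy $\Re\varrho>0$ and $\Re(\varrho N_3(\omega))<0$. Fix a small $r_0>0$ at which $\Re(\varrho\hat y(r)/r)$ has negative derivative. Then choose $\kappa\in\R$ so that
\begin{equation}\label{eq:melnikov}
M(r):=\frac{2\pi}\omega\Re\big(\varrho(\kappa r+\hat y(r))\big)\qquad\text{satisfies}\qquad M(r_0)=0,\quad M'(r_0)<0 .
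\end{equation}
Let $w,\delta>0$ be small, and put $\Lambda=\Lambda_n/(1-w-w\kappa)$.

\emph{Step 1: the MDP.} The states are as follows.
\begin{itemize}
\item An absorbing state $s_\circ$ with cost $c_0$.
\item A hub $s_\bullet$ with cost $c_0$. It moves to cell $n$ below with probability $\Lambda/(\Lambda+\delta)$, and otherwise to $s_\circ$.
\item The block of Lemma~\ref{lem:sat}, with $s_+=s_\circ$ and $s_-=s_\bullet$.
\item Copies $1,\dots,n$ of the cell of Lemma~\ref{lem:lag}, in series, with $s_-=s_\bullet$. For cell $1$ the successor $s_+$ is drawn at random. It is $s_\circ$ with probability $\delta(1-w)$, the entry of the block with probability $\delta w$, and $s_\bullet$ otherwise.
\end{itemize}

The transitions from $s_\circ$ and $s_\bullet$ do not depend on the action. The parameters of these two states therefore solve $\dot\theta=-X_{c_0}-\tau Y$, for which $\theta_0$ is a linearly stable equilibrium. By Lemma~\ref{lem:cascade} we may fix both at $\theta_0$. Then $V(s_\circ)=0$ for all $\gamma<1$. The other states are transient, so the remaining vector field is smooth in $\gamma$ up to $\gamma=1$. Stable cycles persist under $C^1$ perturbation, so it suffices to find one for $\gamma=1$.

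Let $u=-V(s_\bullet)$, which is the input of the block. The input of cell $1$ is $\delta v$, where $v=(1-w)u+w\mathcal G(\xi,u)$. If $y_n$ is the output of cell $n$, then the Bellman equation at the hub is $u=-\Lambda y_n/\delta$.

Write the parameter of cell $j$ as $\theta_0+\delta x_j$. Since $y_n/\delta$ is affine in $u$ with nonnegative slope, the hub equation determines $u$ smoothly. By \eqref{eq:cell}, the vector field in the variables $(x,\xi)$ extends smoothly to $\delta=0$, where the $n$ cells are replaced by their linearisations. It therefore suffices to find a stable cycle of
\begin{equation}\label{eq:limit}
\dot x=\mathbf Ax+\mathbf bv,\quad\dot\xi=\mathcal F(\xi,u),\quad v=(1-w)u+w\mathcal G(\xi,u),\quad u=-\Lambda(\mathbf cx+\mathbf dv).
\end{equation}
Here $\mathbf A$ is Hurwitz, $\mathbf d=2^{-n}$ and $\mathbf c(z-\mathbf A)^{-1}\mathbf b+\mathbf d=\Gamma(z)^n$.

\emph{Step 2: the linear loop.} Put $q=\kappa u+\mathcal G(\xi,u)$. By the choice of $\Lambda$ we have $v=-\Lambda_n(\mathbf cx+\mathbf dv)+wq$. Let $\mathbf b_0=\mathbf b/(1+\Lambda_n\mathbf d)$, $\mathbf c_0=-\Lambda_n\mathbf c/(1+\Lambda_n\mathbf d)$ and $\mathbf A_0=\mathbf A+\mathbf b\mathbf c_0$. Then
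\[
\dot x=\mathbf A_0x+w\mathbf b_0q,\qquad u=\mathbf c_0x+O(w).
\]
The rank-one update formulas give
\[
\frac{\det(z-\mathbf A_0)}{\det(z-\mathbf A)}=\frac{1+\Lambda_n\Gamma(z)^n}{1+\Lambda_n\mathbf d},\qquad
\mathbf c_0(z-\mathbf A_0)^{-1}\mathbf b_0=\frac1{1+\Lambda_n\Gamma(z)^n}-\frac1{1+\Lambda_n\mathbf d}.
\]
The first identity holds with any nonnegative gain in place of $\Lambda_n$. As the gain increases from $0$ to $\Lambda_n$, no eigenvalue reaches the imaginary axis before the endpoint, by Lemma~\ref{lem:lag}(a). So $\mathbf A_0$ has simple eigenvalues $\pm i\omega$, and all its other eigenvalues have negative real part.

Let $\Pi$ be the spectral projection at $i\omega$. The second identity gives $\mathbf c_0\Pi\mathbf b_0=\varrho\ne0$. Hence $\zeta=2\mathbf c_0\Pi x\in\C$ and the stable component $x^{\rm s}=x-2\Re\Pi x$ are coordinates for $x$. They satisfy
\begin{equation}\label{eq:zeta}
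\dot\zeta=i\omega\zeta+2w\varrho q,\qquad\dot x^{\rm s}=\mathbf A_0x^{\rm s}+O(w),\qquad u=\Re\zeta+\mathbf c_0x^{\rm s}+O(w).
\end{equation}

\emph{Step 3: the return map.} For $w=0$ there is a family of periodic solutions $\zeta=re^{i\omega t}$, $x^{\rm s}=0$, $\xi=\xi_r(t)$. On the section $\zeta=r>0$ use the coordinates $r$ and $\nu=(x^{\rm s},\xi-\xi_r(0))$. Near $(r_0,0)$ the return map has the form
\[
(r,\nu)\longmapsto\big(r+w\mathcal M(r,\nu,w),\ \mathcal N(r,\nu,w)\big),
\]
with $\mathcal M$ and $\mathcal N$ smooth and $\mathcal N(r,0,0)=0$. The matrix $D_\nu\mathcal N(r_0,0,0)$ is block triangular with spectral radius less than one. By \eqref{eq:zeta}, $\partial_t|\zeta|=2w\Re(\varrho e^{-i\arg\zeta})q$. Integrating over one period gives $\mathcal M(r,0,0)=M(r)$.

By \eqref{eq:melnikov} and the implicit function theorem, the equations $\mathcal M=0$ and $\mathcal N=\nu$ have a solution $(r_0,0)+O(w)$. At this fixed point the return map has Jacobian
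\[
\begin{pmatrix}1+wM'(r_0)+O(w^2)&O(w)\\O(w)&D_\nu\mathcal N(r_0,0,0)+O(w)\end{pmatrix}.
\]
One eigenvalue is $1+wM'(r_0)+O(w^2)$, and the others stay inside the unit disc. For small $w>0$ we obtain a stable cycle of \eqref{eq:limit}. Over one period, $V(s_\bullet)=-u$ is close to $-r_0\cos\omega t$, so it is not constant. We fix such a $w$, then a small $\delta$, and finally $\gamma_0<1$ close to one.
\end{proof}

It remains to make the optimal policy a member of the class.

\begin{proposition}[Removing the cost]\label{prop:zero}
Let $\tau>0$. Suppose that WPO has a stable cycle with nonconstant value in an MDP $(S,A,P,c,\gamma_0)$. Then, for every $\gamma<1$ close enough to one, the same holds in an MDP with two more states, zero cost and discount factor $\gamma$.
\end{proposition}

\begin{proof}
We first find $\vartheta\in\Theta$ and $g\in C_b^\infty$ with
\begin{equation}\label{eq:gpos}
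g\ge1,\qquad j_\vartheta(g)=j_\vartheta(g_\vartheta).
\end{equation}
Let $\vartheta=\theta^*+(z,0)$ with $z\in\R^d$. By translation, $j_\vartheta(g)=j_{\theta^*}(g(\cdot+z))$, and $g^z:=g_\vartheta(\cdot+z)=\ln\mu-\ln\mu(\cdot+z)$. For each $R$,
\[
\mu\{|a|\le R,\ g^z\le2\}\le e^2\int_{|a|\le R}\mu(a+z)\,da\longrightarrow0\qquad\text{as }|z|\to\infty .
\]
Thus $(2-g^z)^+\to0$ in $\mu$-probability. These functions are bounded in $L^4(\mu)$, because $\int e^{-g^z}\mu\,da=1$. So they tend to zero in $L^2(\mu)$.

Approximating $\max(g^z,2)$, we find $\hat g\in C_b^\infty$ with $\hat g\ge2$ and $\|g^z-\hat g\|_{L^2(\mu)}$ as small as we wish, provided $|z|$ is large. By Lemma~\ref{lem:jet}, $j_{\theta^*}$ has a linear right inverse from its finite-dimensional range into $C_c^\infty$, which does not depend on $z$. Applying it to $j_{\theta^*}(g^z-\hat g)$ gives a correction of supremum norm at most one. Adding the correction to $\hat g$ and translating back proves \eqref{eq:gpos}.

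Add a constant to $c$ so that $c\ge0$. This does not change WPO. Adjoin an absorbing state $\dagger$ and a state $\star$. For $s,s'\in S$ set
\[
\tilde P(\star|\star,a)=1-\frac{1-\gamma}\gamma(g(a)-1),\qquad
\tilde P(\star|s,a)=\frac{1-\gamma}{\gamma\tau}c(s,a),\qquad
\tilde P(s'|s,a)=\frac{\gamma_0}\gamma P(s'|s,a),
\]
and send all remaining mass to $\dagger$. For $\gamma$ close to one these are transition probabilities. All costs in the new MDP are zero.

At $\dagger$ we have $\dot\theta=-\tau Y(\theta)$, and $\theta^*$ is a linearly stable equilibrium by Lemma~\ref{lem:jet} with $g=0$. When $\theta_\dagger=\theta^*$ we have $V(\dagger)=0$, and \eqref{eq:bellman} and \eqref{eq:wpo} give
\[
V(\star)=\frac\tau{1-\gamma}\,\frac{K}{J_g}(\theta_\star),\qquad
\dot\theta_\star=\tau\Big(\frac K{J_g}X_g-Y\Big)(\theta_\star).
\]
By \eqref{eq:gpos} and Lemma~\ref{lem:jet}, $K/J_g=1+O(|\theta_\star-\vartheta|^2)$, and $\vartheta$ is an equilibrium with Hurwitz Jacobian $-\tau(F^{-1}G)(\vartheta)$. There $V(\star)=\tau/(1-\gamma)$.

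When $(\theta_\dagger,\theta_\star)=(\theta^*,\vartheta)$, the new $Q$-function at $s\in S$ is therefore $c(s,a)+\gamma_0\sum_{s'\in S}P(s'|s,a)V(s')$. So on $S$ the values and the WPO dynamics are exactly those of the original MDP. Lemma~\ref{lem:cascade} completes the proof.
\end{proof}

\subsection{Logistic policies}

The last construction relies on a suboptimal critical point at $\star$, and it needs $\gamma$ close to one. We now show, for a concrete class, that neither is necessary and that the dynamics can be far more complicated than a cycle. Hyperbolic attractors are defined in Appendix~\ref{app}. They include stable cycles and chaotic attractors such as the suspended solenoid.

Let $d=k=1$, $p(a)=e^{-a}/(1+e^{-a})^2$, $p_m=p(\cdot-m)$ and $\mu=p$. The function $U=-\ln p$ satisfies $U'(a)=\tanh(a/2)$ and $U''=2p$. Moreover $F=1/3$ and $p-p''=6p^2$. Hence
\begin{equation}\label{eq:third}
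J_f=p*f,\qquad X_f=6p^2*f'=J_f'-J_f''' .
\end{equation}
Thus the update does not respond to an objective of the form $e^m$, and it moves uphill on $e^{2m}$.

We also have $K'=p*U'$ and $Y=6p^2*U'$. So $K$ is even and strictly convex, with $K(0)=0$ and $|K'|<1$. Further, $Y(0)=0$ and $Y'>0$. Both $K'(R+\cdot)$ and $Y(R+\cdot)$ tend to $1$ in $C^1_{\rm loc}$ as $R\to\infty$.

\begin{theorem}\label{thm:logistic}
Consider the logistic class, with any $\tau>0$ and $\gamma\in(0,1)$. Let $\mathcal A$ be a hyperbolic attractor of a smooth vector field on $\R^N$. Then there is an MDP with $c=0$ and the following properties.
\begin{enumerate}[(a)]
\item For every $\rho$ of full support, $\mathbf m\mapsto V^{\mathbf m}(\rho)$ has compact sublevel sets, and its only critical point is the optimal policy $\mathbf m=0$. Hence the policy gradient flow and the natural policy gradient flow converge to the optimal policy from every initial condition.
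\item WPO has a hyperbolic attractor that is orbit equivalent to $\mathcal A$. The optimality gap on it can be made arbitrarily large at every non-absorbing state.
\end{enumerate}
If $\mathcal A$ is a stable cycle, then three states suffice.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a special form.} Consider vector fields on $\R^n$ of the form
\begin{equation}\label{eq:form}
\Phi_i(x)=\Phi_{i0}(x_i)+\sum_{j\ne i}\Phi_{ij}(x_i)\,(e^{x_j}-e^{x_i}),
\end{equation}
with $\Phi_{ij}$ smooth. Here and below, sums over $j$ run within $\{1,\dots,n\}$. In the coordinates $y_i=e^{x_i}$, these are the fields whose $i$-th component is affine in the other variables. The van der Pol system $\dot y_1=y_1-y_1^3/3-y_2$, $\dot y_2=y_1$ is of this type, once translated so that its stable cycle lies in the positive quadrant. So a cycle needs only $n=2$.

In general, let $\mathcal A$ be an attractor of $\dot z=b(z)$. Linear combinations of real exponentials are dense in $C^1_{\rm loc}$, since their closure contains the polynomials. So near $\mathcal A$ we can approximate $b(z)+z$ in $C^1$ by $\mathsf Me^{\mathsf Bz}$. Here $\mathsf B\in\R^{n\times N}$, $\mathsf M\in\R^{N\times n}$, and the exponential acts componentwise. By adding rows we make $\mathsf B$ injective.

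Following~\cite{funahashi}, consider $\dot x=-x+\mathsf B\mathsf Me^x$, which has the form \eqref{eq:form}. The component of $x$ orthogonal to the range of $\mathsf B$ solves $\dot x^\perp=-x^\perp$. On the range we have $x=\mathsf Bz$ with $\dot z=-z+\mathsf Me^{\mathsf Bz}$. By Theorem~\ref{thm:persist} and Lemma~\ref{lem:cascade}, we may therefore assume that $\mathcal A$ is an attractor of \eqref{eq:form}. Fix a compact interval $I$ such that $\mathcal A$ lies in the interior of $I^n$.

\emph{Step 2: the functions.} The Fourier transform $\pi\omega/\sinh(\pi\omega)$ of $p$ has no real zeros. So convolution with $p$ maps the Schwartz space onto a dense subspace of itself.

We claim that for $j\in\{0,\dots,n\}\setminus\{i\}$ there is $f_{ij}\in C_b^\infty$, with $-X_{f_{ij}}$ arbitrarily close to $\Phi_{ij}$ in $C^1(I)$, such that
\begin{equation}\label{eq:sign}
-C(1+x^2)^{-1}\le J_{f_{ij}}'(x)\le0\qquad\text{for all }x\in\R .
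\end{equation}
Solve $w-w''=-\Phi_{ij}$, subtract a multiple of $e^x$ to make $w$ negative near $I$, and multiply by a cut-off. This gives $w\in C_c^\infty$ with $w\le0$, which still solves the equation on $I$. Choose a Schwartz function $\varphi$ such that $p*\varphi-w$ and its first three derivatives are bounded in absolute value by $\delta(1+x^2)^{-1}$. Choose $C_0$ with $C_0\,p*(1+a^2)^{-1}\ge(1+x^2)^{-1}$. Let $f_{ij}$ be a primitive of $\varphi-C_0\delta(1+a^2)^{-1}$. Then \eqref{eq:sign} holds, and $X_{f_{ij}}=-\Phi_{ij}+O(\delta)$ in $C^1(I)$ by \eqref{eq:third}. This proves the claim. By Theorem~\ref{thm:persist} we may now assume that $\Phi_{ij}=-X_{f_{ij}}$.

Next fix $\Psi\in C_c^\infty$ with $1+\Psi'>0$ on $\R$ and $x+\Psi(x)=e^x$ on $I$. Then $\Psi'-\Psi'''=-1$ on $I$. For small $\varepsilon>0$ choose a Schwartz function $f^\varepsilon$ with $\|J_{f^\varepsilon}-\Psi\|_{C^4(\R)}\le\varepsilon^2$, and put $f_i=f^\varepsilon+\varepsilon f_{i0}$. In $C^1(I)$ we have
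\begin{equation}\label{eq:local}
x+J_{f_i}=e^x+O(\varepsilon),\qquad1+X_{f_i}=-\varepsilon\Phi_{i0}+O(\varepsilon^2).
\end{equation}
On the whole line we have
\begin{equation}\label{eq:global}
\inf_{\R}J_{f_i}'>-1,\qquad|J_{f_i}'(x)|\le C_\varepsilon(1+x^2)^{-1}.
\end{equation}

\emph{Step 3: the MDP and its attractor.} Let $S=\{0,\dots,n\}$, with $0$ absorbing. For large $R$ put $\bar V=K(R)/(1-\gamma/2)$. For distinct $i,j\ge1$ set
\[
P(j|i,a)=\frac1{2n}+\frac\varepsilon\gamma f_{ij}(a-R),\qquad
P(0|i,a)=\frac12-\frac{f_i(a-R)}{\gamma\bar V},
\]
and leave the remaining mass at $i$. These are transition probabilities if $\varepsilon$ is small and then $R$ is large.

We have $\dot m_0=-\tau Y(m_0)$, so by Lemma~\ref{lem:cascade} we may fix $m_0=0$. Writing $V_i=V^{\mathbf m}(i)$, we then have $V_0=0$ and
\begin{equation}\label{eq:Qlog}
Q(i,a)=\frac\gamma{2n}\sum_jV_j+\varepsilon\sum_{j\ne i}f_{ij}(a-R)(V_j-V_i)+f_i(a-R)\frac{V_i}{\bar V}.
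\end{equation}
Substitute $m_i=R+x_i$ and $V_i=\tau(\bar V+v_i)$. Equations \eqref{eq:bellman} and \eqref{eq:wpo} become
\begin{align*}
v_i&=K(R+x_i)-K(R)+J_{f_i}(x_i)\Big(1+\frac{v_i}{\bar V}\Big)+\frac\gamma{2n}\sum_jv_j+\varepsilon\sum_{j\ne i}J_{f_{ij}}(x_i)(v_j-v_i),\\
\tau^{-1}\dot x_i&=-Y(R+x_i)-X_{f_i}(x_i)\Big(1+\frac{v_i}{\bar V}\Big)-\varepsilon\sum_{j\ne i}X_{f_{ij}}(x_i)(v_j-v_i).
\end{align*}
Let $R\to\infty$ with $\varepsilon$ fixed. The coefficients converge in $C^1(I^n)$, and the limiting linear system for $v$ has a uniformly bounded inverse for small $\varepsilon$. By \eqref{eq:local}, the limit satisfies
\[
v_j-v_i=e^{x_j}-e^{x_i}+O(\varepsilon),\qquad\dot x=\tau\varepsilon\big(\Phi(x)+O(\varepsilon)\big)\qquad\text{in }C^1(I^n).
\]
Fix a small $\varepsilon$. Theorem~\ref{thm:persist} gives the required attractor for all large $R$. On it $V_i=\tau\bar V+O(1)$, while the optimal value is zero. This proves (b).

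\emph{Step 4: there are no other critical points.} The sublevel sets are compact because $V_s\ge\tau K(m_s)$. Suppose that $\mathbf m\ne0$ is a critical point, so that all $\eta_s$ in \eqref{eq:pg} vanish. Since $\eta_0=\tau K'(m_0)$, we have $m_0=0$, and \eqref{eq:Qlog} holds. Choose $i$ maximising $V_i$, so that $V_i>0$, and put $x=m_i-R$. Below, constants do not depend on $R$ or $\mathbf m$, and $o(1)$ is uniform in $\mathbf m$ as $R\to\infty$.

The Bellman equation gives $V_i\le\tau K(m_i)+\gamma(\frac12+C/\bar V)V_i$. Hence $m_i\ne0$ and
\begin{equation}\label{eq:ratio}
0<\frac{V_i}{\tau\bar V}\le(1+o(1))\frac{K(m_i)}{K(R)}\le(1+o(1))\Big(1+\frac{|x|}{K(R)}\Big).
\end{equation}
By \eqref{eq:Qlog},
\[
\frac{\eta_i}\tau=K'(m_i)+\frac{V_i}{\tau\bar V}J_{f_i}'(x)+\frac\varepsilon\tau\sum_{j\ne i}J_{f_{ij}}'(x)(V_j-V_i).
\]

Suppose first that $m_i\ge R/2$. The first term is at least $1-o(1)$. By \eqref{eq:global} and \eqref{eq:ratio}, the second is at least $\min(0,\inf J'_{f_i})-o(1)$, and this minimum exceeds $-1$. The third is nonnegative by \eqref{eq:sign} and the choice of $i$. So $\eta_i>0$ for large $R$.

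Suppose instead that $m_i<R/2$. Then $|x|\ge\max(|m_i|,R/2)$. Also $0\le V_j\le V_i\le CK(m_i)$, and $K(m_i)\le|m_i||K'(m_i)|$ by convexity. By \eqref{eq:sign} and \eqref{eq:global}, the last two terms are together bounded in absolute value by
\[
CK(m_i)/x^2\le2C|K'(m_i)|/R .
\]
Since $K'(m_i)\ne0$, we get $\eta_i\ne0$ for large $R$. Both cases contradict criticality.

The policy gradient flow and the natural policy gradient flow decrease $V^{\mathbf m}(\rho)$ strictly away from $\mathbf m=0$. So (a) follows from LaSalle's principle.
\end{proof}

The same attractors occur for the unregularised update of~\cite{pfau}, if costs are allowed. For $\tau=0$ take $R=0$, $P(0|i,a)=\frac12$ and $c(i,\cdot)=f_i$, where now $\Psi=e^x$ on $I$. Give the absorbing state the cost $\pi/\sinh\pi-\cos a$, for which $m_0=0$ is linearly stable and has value zero. Then $J_{f_i}=e^x+O(\varepsilon)$ and $X_{f_i}=-\varepsilon\Phi_{i0}+O(\varepsilon^2)$, and the computation in Step 3 gives $\dot x=\varepsilon(\Phi(x)+O(\varepsilon))$.

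\section{Conclusion}

Among regular policy classes with a location parameter, entropy-regularised WPO converges in value on every MDP exactly for the Gaussian classes of Jordan type. Outside these classes no preconditioner depending only on the policy restores energy dissipation. Dissipation can be restored by projecting in the Wasserstein metric instead, as in~\cite{chenli}, since the result is then a gradient flow by construction.

The positive half of Theorem~\ref{thm:main} assumes separate parameters at each state. For a general class, the construction of a cycle needs $\tau>0$ and gives no explicit bound on the number of states or on the horizon. We do not know whether Theorem~\ref{thm:logistic} extends to every non-Gaussian class.

\appendix

\section{Classical results for MDPs and hyperbolic attractors}\label{app}

\begin{lemma}[Policy gradient theorem~\cite{sutton}]\label{lem:pg}
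Formula \eqref{eq:pg} holds for every MDP, every $\rho$ and every $\boldsymbol\theta\in\Theta^S$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:bellman} in $\theta_s$ gives $(I-\gamma P_\pi)\nabla_{\theta_s}V^{\boldsymbol\theta}=\mathbf 1_{\{s\}}\eta_s$. Now invert $I-\gamma P_\pi$ and sum against $\rho$.
\end{proof}

Let $\varphi_t$ be the flow of a smooth vector field. A compact invariant set $\mathcal A$ without equilibria is a \emph{hyperbolic attractor} if two conditions hold. First, the tangent bundle over $\mathcal A$ splits invariantly into the flow direction, a uniformly contracted bundle and a uniformly expanded bundle. Second, there is a bounded open set $\mathcal U\supset\mathcal A$ with $\varphi_t(\overline{\mathcal U})\subset\mathcal U$ for $t>0$ and $\bigcap_{t\ge0}\varphi_t(\mathcal U)=\mathcal A$. An \emph{orbit equivalence} is a homeomorphism that maps orbits to orbits and preserves their direction. The next result can be found in~\cite[Chapter 5]{fisher}.

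\begin{theorem}[Structural stability]\label{thm:persist}
Let $\mathcal A$ be a hyperbolic attractor of a vector field. Every vector field that is sufficiently $C^1$-close to it on a neighbourhood of $\mathcal A$ has a hyperbolic attractor that is orbit equivalent to $\mathcal A$, by a homeomorphism close to the identity.
\end{theorem}

\begin{lemma}\label{lem:cascade}
Consider a smooth system $\dot x=\Phi(x,\xi)$, $\dot\xi=\Xi(\xi)$, where $\Xi(\xi_0)=0$ and $D\Xi(\xi_0)$ is Hurwitz. If $\mathcal A$ is a hyperbolic attractor of $\Phi(\cdot,\xi_0)$, then $\mathcal A\times\{\xi_0\}$ is a hyperbolic attractor of the system. If $\mathcal A$ is a stable cycle, then so is $\mathcal A\times\{\xi_0\}$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the flow of $\Phi(\cdot,\xi_0)$. Let $\Pi^{\rm cu}$ be the projection onto the sum of the flow direction and the expanded bundle, along the contracted bundle. Over an orbit in $\mathcal A\times\{\xi_0\}$, the component $\bar\xi(t)$ of a solution of the linearised system decays exponentially. So does the component $\bar x(t)$, if we take
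\[
\bar x(0)=-\int_0^\infty D\varphi_{-t}\,\Pi^{\rm cu}D_\xi\Phi\;\bar\xi(t)\,dt .
\]
The integral converges because $D\varphi_{-t}\Pi^{\rm cu}$ is bounded for $t\geq0$. These vectors and the old contracted bundle span the new contracted bundle, and the other two bundles are unchanged.

For attraction, take a neighbourhood of $\mathcal A$ on whose smooth boundary $\Phi(\cdot,\xi_0)$ points strictly inwards. Its product with a small Lyapunov ellipsoid around $\xi_0$ is a trapping region. Every complete orbit in this region has $\xi\equiv\xi_0$, so it lies in $\mathcal A\times\{\xi_0\}$.
\end{proof}

\end{document}
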